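\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{^{\top}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Geometric Chung-Lu Model is Uniformly Well-conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Geometric Chung-Lu model is a random graph built from a degree sequence and an embedding of $n$ vertices in $\R^k$. Kami\'nski, Pra\l{}at and Th\'eberge introduced it to score embeddings. They proved that its vertex weights exist and are unique when the distance kernel is positive and every vertex has less than half of the total degree.

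That theorem does not say how sensitive the weights are, or whether the procedure used to compute them converges. General bounds for matrix scaling deteriorate when the embedding splits into clusters, as a good embedding often does.

In this paper, we prove bounds that are uniform over all embeddings and all $n$, and that allow the kernel to vanish. For the default Euclidean kernel, suppose that the model defines a random graph with minimum expected degree at least $k+2$. Then the weights are unique and stable, and the original procedure finds them to precision $\delta$ in $O(\log(n/\delta))$ rounds, with a constant polynomial in $k$. Uniform stability fails for minimum degree $k+1$. For large degrees we determine the exact power of $k$ in the worst-case conditioning. We also treat every non-increasing kernel in every norm, with a constant that is sharp for the maximum norm.
\end{abstract}

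\section{Introduction}

A graph embedding represents the vertices of a network by points, so that adjacent vertices tend to be close. One way to judge an embedding is to compare the network with a random graph that knows only the points and the degrees. For this purpose, Kami\'nski, Pra\l{}at and Th\'eberge~\cite{KPT} added geometry to the Chung-Lu model~\cite{CL}. In their model, vertices $i,j$ at distance $d_{ij}$ are joined with probability $x_ix_jg(d_{ij})$, and the weights $x_i$ are tuned to produce prescribed expected degrees $w_i$.

Their main theorem concerns $n\ge3$ vertices and a positive kernel $g$. It states that the weights exist if and only if $\sum_iw_i>2\max_iw_i$, that they are unique, and that the Jacobian of the system is non-singular. The weights are computed by a damped iteration, which is given without a convergence proof. A directed version appears in~\cite{KKPT}.

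Finding the weights is a symmetric matrix scaling problem; see~\cite{Idel} for a survey. Existence was characterized for every zero pattern by Brualdi~\cite{Brualdi}, so the open questions are quantitative. The classical rate of Franklin and Lorenz~\cite{FL} depends on ratios of entries. Recent logarithmic bounds of He for the Sinkhorn--Knopp algorithm require a dense set of large entries~\cite{He1,He2}, or a gap below the top singular value of the scaled matrix~\cite{He3}. Stability estimates in~\cite{KLR,He3} also assume expansion. These quantities can be arbitrarily bad for clustered embeddings. Symmetric iterations were studied in~\cite{KRU}, and Wormell and Reich~\cite{WR} obtained a universal local rate for positive semi-definite kernels. However, a non-zero matrix with zero diagonal is never positive semi-definite. Second-order algorithms~\cite{CMTV} are fast under weaker assumptions, but they do not bound the sensitivity of the weights.

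\medskip

We ask whether geometry alone makes the model well-conditioned. Conditioning is measured by the least eigenvalue $\gamma$ of the Jacobian in logarithmic coordinates. In this language, \cite{KPT} proves that $\gamma>0$. We show that $\gamma$ controls uniqueness, stability and global convergence, and we bound it from below independently of $n$ and of the embedding. Our main results are Theorem~\ref{thm:any}, for arbitrary kernels, and Theorem~\ref{thm:default}, for the default kernel $(1-d/d_{\max})^\alpha$. For the latter, a uniform bound holds if and only if the degrees are bounded below by a number larger than $k+1$. When the degrees are large, the worst case is
\[
\gamma=\Theta_\alpha\big(k^{-\max\{1-\alpha,\;1/2,\;\alpha/4\}}\big).
\]
We do not know of earlier uniform bounds for this scaling problem that assume none of density, expansion and positive semi-definiteness.

The closest work on the eigenvalue itself comes from graph theory. Aharoni, Alon and Berger~\cite{AAB} asked whether graphs of maximum degree $d$ with no induced $K_{1,N+1}$ have Laplacian eigenvalues at most $(2-\frac2{N+1}+o(1))d$, and Liu and Ning~\cite{LN} proved that they do. Aldaz~\cite{Aldaz} bounded averaging operators by kissing numbers, uniformly over all measures. Lemmas~\ref{lem:signs} and~\ref{lem:layer} below, which settle the model with loops, should be regarded as weighted forms of these known arguments. Most of the new work goes into removing the loops when the weights are very uneven, and into the sharp results for the default kernel.

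\medskip

Section~\ref{sec:framework} defines $\gamma$ and explains what it controls. Section~\ref{sec:model} states the bounds, and Section~\ref{sec:future} lists what remains open. The proofs are collected in Appendix~\ref{apdx}.

\section{General Framework}\label{sec:framework}

Let $n\ge3$, let $A=(a_{ij})$ be a symmetric non-negative $n\times n$ matrix, and let $w$ be a positive vector with sum $W$ and extreme entries $\wmin,\wmax$. A \emph{solution} is a positive vector $x$ with
\begin{equation}\label{eq:system}
w_i=\sum_jp_{ij}\quad\text{for all }i\in[n],\qquad\text{where }p_{ij}=x_ix_ja_{ij}.
\end{equation}
The model is \emph{loopless} if $a_{ii}=0$ for all $i$, as in the theorem of~\cite{KPT}. A solution is \emph{proper} if $p_{ij}\le1$ for all $i,j$. This is exactly the condition under which the $p_{ij}$ are edge probabilities.

\subsection{Intuition Behind the Gap}

Fix a solution and put $Q=(p_{ij}/w_i)$. This stochastic matrix is self-adjoint for the inner product $\langle f,h\rangle=\sum_iw_if_ih_i$, whose norm we denote by $\|\cdot\|$. The Jacobian of the map $\log x\mapsto\log w$ is $I+Q$, and its eigenvalues lie in $[0,2]$. We call the least one the \emph{gap}:
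\[
\gamma=\min_{f\ne0}\frac{E(f)}{\|f\|^2},\qquad
E(f)=\langle f,(I+Q)f\rangle=\frac12\sum_{i,j}p_{ij}(f_i+f_j)^2 .
\]
A small gap means that part of the model is almost bipartite. One can then raise the weights on one side and lower them on the other with little effect on the degrees. Well separated clusters do no such harm. Geometry works against bipartiteness, because among many neighbours of a vertex some two must be close to each other.

\subsection{Algorithm}

For a positive vector $t$, let $\hat w_i(t)=t_i(At)_i$ be the degrees it produces. The procedure of~\cite{KPT} repeats the step
\begin{equation}\label{eq:iter}
t^{s+1}_i=(1-\eps)t_i^s+\eps\,t_i^s\,\frac{w_i}{\hat w_i(t^s)},
\end{equation}
with $\eps=0.1$ in the experiments. We measure the error by $e_i(t)=\max\{t_i/x_i,\,x_i/t_i\}-1$.

\begin{theorem}\label{thm:gap}
Let $x$ be a solution with gap $\gamma>0$. Then it is the only solution, and the following hold.
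\begin{itemize}
\item[(a)] For every $\eps\in(0,1/2]$, every positive $t^0$ and every $s\ge0$,
\[
\|e(t^{s+1})\|^2\le(1-\eps\gamma/2)\,\|e(t^s)\|^2 .
\]
\item[(b)] Let $0<\eta\le\gamma/4$, and suppose that $\hat w_i(t)$ is within a factor $1+\eta$ of $w_i$ for all $i$. Then
\[
\|e(t)\|\le\frac{4\eta}{\gamma}\sqrt W
\qquad\text{and}\qquad
\max_i\Big|\ln\frac{t_i}{x_i}\Big|\le\frac{8\eta}{\gamma}\log_4\frac{4W}{\wmin}.
\]
\end{itemize}
\end{theorem}

The linearization of~\eqref{eq:iter} at $x$ has the eigenvalue $1-\eps\gamma$, so the order $\eps\gamma$ in (a) cannot be improved. Part (b) also covers changes in the data. It applies to a solution $t$ of any system whose matrix and degrees are entrywise within a factor $\sqrt{1+\eta}$ of $A$ and $w$.

\subsection{Illustration}\label{sec:illustration}

The condition of~\cite{KPT} does not keep the gap away from zero. Place $k+1$ \emph{hubs} at the corners of a regular simplex of side $1$ in $\R^k$, and place $m>2(k+1)$ \emph{leaves} at its centre. Let $a_{ij}=(1-d_{ij})^\alpha$ for $i\ne j$, with $\alpha>0$ and no loops. Give each hub degree $m-2$ and each leaf degree $k+1$. These are the degrees of a connected graph: in $K_{k+1,m}$, assign disjoint pairs of leaves to the hubs, detach each pair from its hub, and join its two members. Moreover, $W>4\wmax$.

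By choosing first a common weight for the leaves and then one for the hubs, we get a proper solution with
\[
p_{\rm hub,hub}=0,\qquad p_{\rm hub,leaf}=\frac{m-2}m,\qquad p_{\rm leaf,leaf}=\frac{2(k+1)}{m(m-1)} .
\]
Let $f=1$ on hubs and $f=-1$ on leaves. Then $E(f)=4(k+1)$ and $\|f\|^2=2(k+1)(m-1)$. Hence $\gamma\le2/(m-1)$, which tends to zero. We will see that this cannot happen with minimum degree $k+2$.

\section{Geometric Chung-Lu Model}\label{sec:model}

\subsection{Original Setting}

We first keep the hypotheses of~\cite{KPT}, which involve no geometry. The slack in their degree condition turns out to determine the gap, up to the spread of the kernel.

\begin{theorem}\label{thm:positive}
Consider a loopless model with $0<\theta\le a_{ij}\le1$ for $i\ne j$, and let $\sigma=1-2\wmax/W$. A solution exists if and only if $\sigma>0$, and then
\[
\theta\sigma/18\le\gamma\le2\sigma .
\]
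\end{theorem}

Together with Theorem~\ref{thm:gap}, this contains the theorem of~\cite{KPT} and shows that~\eqref{eq:iter} converges whenever that theorem applies. But $\theta=0$ for the default kernel, and $\theta$ is tiny if the kernel is clipped. The next two theorems do not involve $\theta$.

\subsection{Geometric Model}

Let vertex $i$ sit at $y_i\in\R^k$, where the points need not be distinct, and let $d_{ij}$ be the distances in some norm. Let $N$ be the largest number of unit vectors whose pairwise distances all exceed $1$. This is the \emph{strict kissing number} of the norm. A volume argument gives $N\le3^k$. For the Euclidean plane $N=5$, and for the maximum norm $N=2^k$.

\begin{theorem}\label{thm:any}
Let $a_{ij}=g(d_{ij})$ for $i\ne j$, where $g\ge0$ is any non-increasing function.
\begin{itemize}
\item[(a)] If $a_{ii}=g(0)>0$ for all $i$, then every $w$ has a unique solution, and $\gamma\ge2/(N+1)$.
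\item[(b)] If the model is loopless and $\lambda=N/\wmin<1/5$, then every proper solution satisfies
\[
\gamma\ge\frac{2}{N+1}\Big(1-\lambda-2\sqrt{\lambda(1-\lambda)}\Big)>0 .
\]
\item[(c)] For the maximum norm in any dimension, the constant $2/(N+1)$ cannot be increased in (a), nor in (b) however large $\wmin$ is required to be. For this norm, proper loopless solutions with $\wmin\ge N$ can have arbitrarily small gap.
\end{itemize}
\end{theorem}

For the kernel actually used in~\cite{KPT}, the dependence on $k$ is polynomial. Fix $\alpha>0$, use Euclidean distances, and let $d_{\max}>0$ be the largest one. Call $A$ a \emph{default matrix} if it is loopless and
\[
(1-d_{ij}/d_{\max})^\alpha\le a_{ij}\le1\qquad(i\ne j).
\]
This includes the kernel $\big((d_{\max}-d)/(d_{\max}-d_{\min})\big)^\alpha$ of~\cite{KPT}, whether or not it is clipped away from zero. Put
\[
\beta=\max\{1,\alpha/2\},\qquad K=2^\alpha(k+2)^{2\beta},\qquad \kappa=\max\{1-\alpha,\,1/2,\,\alpha/4\}.
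\]
Finally, consider the loopless models with $a_{ij}=(1-d_{ij}/d_{\max})^\alpha$. Let $\gamma^*(k,\alpha,\Delta)$ be the infimum of the gap over all $n$, all embeddings in $\R^k$, and all proper solutions with $\wmin\ge\Delta$.

\begin{theorem}\label{thm:default}
Let $A$ be a default matrix.
\begin{itemize}
\item[(a)] If $\wmin>k+1$, then every proper solution satisfies
\[
\gamma\ge\frac1{K+1}\Big(1-\frac{k+1}{\wmin}\Big)^2 .
\]
\item[(b)] Suppose that, for some $c\in(0,1]$, we have $\sum_ja_{ij}w_j\ge cW$ for all $i$ and $\wmax\le c^2W/(8(k+1)K)$. Then there is a unique solution, and
\[
\gamma\ge\frac1{4(K+1)},\qquad \frac{w_i}{2\sqrt{KW}}\le x_i\le\frac{2\sqrt K\,w_i}{c\sqrt W}.
\]
In particular, the solution is proper if $\wmax^2\le c^2W/(4K)$.
\item[(c)] We have $\gamma^*(k,\alpha,\Delta)>0$ if and only if $\Delta>k+1$.
\item[(d)] If $\Delta\ge6(k+1)^\beta$, then $\gamma^*(k,\alpha,\Delta)=\Theta(k^{-\kappa})$, with constants that depend only on $\alpha$.
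\end{itemize}
\end{theorem}

Part (b) is meant for sparse networks with small degrees. Its hypotheses can be checked directly from the input.

\subsection{Numerical Approximation}

The starting vector suggested in~\cite{KPT} is already good enough.

\begin{corollary}\label{cor:rounds}
Fix $\eps\in(0,1/2]$. Let $1\le w_i\le n$ for all $i$, let $0<\delta<1$, and run~\eqref{eq:iter} from $t^0=(1,\ldots,1)$. Then $e_i(t^s)<\delta$ and $|\hat w_i(t^s)-w_i|<\delta$ for all $i$ and all $s\ge s_0$, where
\begin{itemize}
\item $s_0=O(N\log(n/\delta))$ in the setting of Theorem~\ref{thm:any}(a) with $g(0)=1$;
\item $s_0=O(k^2K\log(Kn/\delta))$ if $A$ is a default matrix, $\wmin\ge k+2$, and a proper solution exists;
\item $s_0=O(K\log(Kn/\delta))$ in the setting of Theorem~\ref{thm:default}(b).
\end{itemize}
The implied constants depend only on $\eps$.
\end{corollary}

Thus, for every graph of minimum degree at least $k+2$ and every embedding in $\R^k$, logarithmically many rounds either find the weights or show that the default random graph does not exist.

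\section{Future Directions}\label{sec:future}

For arbitrary kernels we have not found the exact degree threshold. In the maximum norm it lies between $N$ and $5N$. In the setting of Theorem~\ref{thm:any}(b), our bound on the number of rounds still contains the logarithm of the initial error, so a provably good starting vector would be useful. We also do not know whether Theorem~\ref{thm:default}(d) holds with $\Delta$ linear in $k$ when $\alpha>2$. Finally, the directed model of~\cite{KKPT} is bipartite by construction and needs a different approach.

\appendix

\section{Appendix --- Geometric Chung-Lu Model is Well-conditioned}\label{apdx}

We begin with uniqueness and the rest of Theorem~\ref{thm:gap}. Next come the examples that show what is necessary, and then the proofs that our conditions are sufficient. Operations and inequalities on vectors are entrywise. We write $z_+=\max\{z,0\}$, $w(J)=\sum_{j\in J}w_j$, and $|\mu|=\sum_i\mu_i$ for a non-negative vector $\mu$.

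\subsection{Uniqueness, Convergence and Stability}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(a) As in He's analysis of the Sinkhorn--Knopp algorithm~\cite{He3}, we follow a ratio and its reciprocal together, using Jensen's inequality. Passing to positive parts lets us use only the bottom of the spectrum.

Let $r=t^s/x$ and $r'=t^{s+1}/x$. Since $\hat w(t^s)/w=r\cdot Qr$, the step~\eqref{eq:iter} reads $r'=(1-\eps)r+\eps/Qr$. Put $u=(r-1)_+$ and $v=(1/r-1)_+$. These vectors have disjoint supports, so $\|u+v\|=\|u-v\|=\|e(t^s)\|$. Convexity of $z\mapsto1/z$ gives $1/Qr\le Q(1/r)$ and $1/r'\le(1-\eps)/r+\eps Qr$. Therefore
\[
(r'-1)_+\le U:=(1-\eps)u+\eps Qv,\qquad (1/r'-1)_+\le V:=(1-\eps)v+\eps Qu .
\]
The vector $U+V=((1-\eps)I+\eps Q)(u+v)$ has norm at most $\|u+v\|$. Also $U-V=(I-\eps(I+Q))(u-v)$, and this operator has its spectrum in $[0,1-\eps\gamma]$. Hence
\[
\|e(t^{s+1})\|^2\le\|U\|^2+\|V\|^2=\frac{\|U+V\|^2+\|U-V\|^2}2\le\frac{1+(1-\eps\gamma)^2}{2}\|e(t^s)\|^2 ,
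\]
which implies (a). Any solution is a fixed point of~\eqref{eq:iter}, so its error is zero. This proves uniqueness.

(b) We use Stampacchia's truncation method. Let $r=t/x$ and $R=\max\{r,1/r\}$. For $c\ge1$, put $u=(r-c)_+$, $v=(1/r-c)_+$ and $h=u+v=(R-c)_+$. The hypothesis and Jensen's inequality give $r\le(1+\eta)Q(1/r)$ and $1/r\le(1+\eta)Qr$. Thus
\[
r-c\le\eta c+(1+\eta)Qv,\qquad 1/r-c\le\eta c+(1+\eta)Qu .
\]
Taking inner products with $u$ and $v$ respectively and adding, we get
\[
\|h\|^2\le\eta c\langle1,h\rangle+2(1+\eta)\langle u,Qv\rangle .
\]
Since $u$ and $v$ have disjoint supports,
\[
4\langle u,Qv\rangle=\langle h,Qh\rangle-\langle u-v,Q(u-v)\rangle\le(2-\gamma)\|h\|^2 .
\]
Now $(1+\eta)(1-\gamma/2)\le1-\gamma/4$, so the Cauchy--Schwarz inequality yields
\[
\|h\|\le\frac{4\eta c}{\gamma}\sqrt{w(\{R>c\})}.
\]
The case $c=1$ is the first claim. By Markov's inequality, $w(\{R>c(1+8\eta/\gamma)\})\le w(\{R>c\})/4$. Start at $c=1$ and apply this $\ell=\lfloor\log_4(4W/\wmin)\rfloor$ times. The set $\{R>(1+8\eta/\gamma)^\ell\}$ then has weight less than $\wmin$, so it is empty. The second claim follows.
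\end{proof}

\subsection{Necessity}

In each example we choose $x$ and let~\eqref{eq:system} define $w$.

\begin{proof}[Proof of Theorem~\ref{thm:any}(c)]
Let $g$ be the indicator of $[0,1]$. The \emph{sites} are the $2L^k$ points of $\{1,\ldots,2L\}^k$ whose coordinates are all even or all odd. Distinct sites within distance $1$ have opposite parities. Every site has at most $2^k$ such neighbours, and all but $O(L^{k-1})$ \emph{boundary} sites have exactly $2^k$. We take all weights equal to $1$, put $f=\pm1$ according to parity, and let $L\to\infty$.

With loops and one vertex per site, $E(f)=2n$ and $W=(2^k+1-o(1))n$. Without loops and with $b$ vertices per site, $\wmin\ge b-1$, $E(f)=2(b-1)n$ and $W=(b-1+2^kb-o(1))n$. In both cases $\gamma\le2/(2^k+1)+o(1)$.

For the last claim, put $2^k+1$ vertices at each boundary site and one at every other site, without loops. Then $\wmin\ge2^k$, $E(f)=O(L^{k-1})$ and $W\ge L^k$, so $\gamma\to0$.
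\end{proof}

Section~\ref{sec:illustration} shows that $\gamma^*=0$ for $\Delta\le k+1$. This is one half of Theorem~\ref{thm:default}(c), and the other half will follow from part (a).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:default}(d)]
For a finite set of points, let $G$ be the matrix with entries $(1-d_{ij}/d_{\max})^\alpha$, including its unit diagonal. For non-zero $\mu,\nu\ge0$ whose supports partition the set, we claim that
\begin{equation}\label{eq:ratio}
\gamma^*(k,\alpha,\Delta)\le\frac{2\sqrt{(\mu\T G\mu)(\nu\T G\nu)}}{\mu\T G\nu}\qquad\text{for every }\Delta .
\end{equation}
Rescale the two vectors so that $\mu\T G\mu=\nu\T G\nu$ and all entries are at most $1$. Put $b$ vertices of weight $\mu_i+\nu_i$ at the $i$th point. This is a proper loopless solution, and $\wmin\ge\Delta$ for large $b$. Let $f=\pm1$ according to the two supports. Then $E(f)\le4b^2\mu\T G\mu$ and $W\ge2b^2\mu\T G\nu$, which proves~\eqref{eq:ratio}.

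We give one configuration for each term in $\kappa$. In each, $\mu$ and $\nu$ are uniform probability vectors on their supports. As $\gamma\le2$ always, we may assume that $k$ is large in terms of $\alpha$.

\emph{Exponent $1/2$.} Put $\mu$ on the corners of a regular simplex of side $1$ in $\R^k$, and $\nu$ at its centre. Then $\mu\T G\mu=1/(k+1)$, $\nu\T G\nu=1$ and $\mu\T G\nu\ge(1-1/\sqrt2)^\alpha$.

\emph{Exponent $1-\alpha$.} Let $m=\lfloor k/2\rfloor+1$. Put $\mu$ and $\nu$ on two regular simplices of side $1$ with $m$ corners each, centred at the origin in orthogonal subspaces. All distances between the two simplices equal $\sqrt{1-1/m}$. So $\mu\T G\mu=\nu\T G\nu=1/m$ and $\mu\T G\nu\ge(2m)^{-\alpha}$.

\emph{Exponent $\alpha/4$.} We use a standard family of almost orthogonal vectors. Let $m=\lceil\alpha/2\rceil$, and let $q>m$ be a prime in $[k/4,k/2]$. Weil's bound~\cite{Weil} states that
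\[
\Big|\sum_{z\in\mathbb F_q}\exp(2\pi{\rm i}P(z)/q)\Big|\le(\deg P-1)\sqrt q
\]
for every polynomial $P$ over $\mathbb F_q$ with $1\le\deg P<q$. Put $\mu$ on the $q^m$ unit vectors $q^{-1/2}(\exp(2\pi{\rm i}P(z)/q))_{z}\in\mathbb C^q=\R^{2q}$ with $\deg P\le m$ and $P(0)=0$. Put $\nu$ at the origin. Squared distances between the unit vectors differ from $2$ by at most $2m/\sqrt q$. The vectors for $P=0$ and $P=z$ are orthogonal, so $d_{\max}^2\ge2$. For two distinct unit vectors we thus have $1-d/d_{\max}\le1-d^2/d_{\max}^2\le2m/\sqrt q$. Hence
\[
\mu\T G\mu\le q^{-m}+(2m/\sqrt q)^\alpha=O_\alpha(k^{-\alpha/2}),
\]
while $\nu\T G\nu=1$ and $\mu\T G\nu\ge(1-1/\sqrt2)^\alpha$.

Inserting the three configurations into~\eqref{eq:ratio} gives $\gamma^*=O_\alpha(k^{-\kappa})$.
\end{proof}

\subsection{Sufficiency: Existence and Positive Kernels}

Call a non-empty set $J$ \emph{independent} if $a_{ij}=0$ for all $i,j\in J$, including $i=j$. Let $\partial J$ be the set of $j$ with $a_{ij}>0$ for some $i\in J$. The next lemma is a case of Brualdi's theorem~\cite{Brualdi}. We include the standard variational proof.

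\begin{lemma}\label{lem:exist}
If $w(J)<w(\partial J)$ for every independent set $J$, then a solution exists.
\end{lemma}

\begin{proof}
A minimizer $z$ of the convex function $\Phi(z)=\frac12\sum_{i,j}a_{ij}\exp(z_i+z_j)-\sum_iw_iz_i$ gives the solution $x=\exp(z)$. If there is no minimizer, then the closed convex set $\{\Phi\le\Phi(0)\}$ is unbounded. It therefore contains a ray from $0$ in some direction $z\ne0$. This forces $z_i+z_j\le0$ whenever $a_{ij}>0$, and $\sum_iw_iz_i\ge0$.

For $0<\tau<\max_i|z_i|$, either $J=\{z>\tau\}$ is independent with $\partial J\subseteq\{z<-\tau\}$, or $J$ is empty and $\{z<-\tau\}$ is not. In both cases $w(\{z>\tau\})<w(\{z<-\tau\})$. Integrating over $\tau$ gives $\sum_iw_iz_i<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The independent sets are the singletons, so Lemma~\ref{lem:exist} gives a solution when $\sigma>0$. Conversely, take any solution, and let $\varphi^i$ equal $1$ at $i$ and $-1$ elsewhere. Then $\|\varphi^i\|^2=W$ and
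\[
E(\varphi^i)=2\sum_{j,l\ne i}p_{jl}=2(W-2w_i),
\]
which is positive as $n\ge3$. Hence $\sigma>0$ and $\gamma\le2\sigma$.

For the lower bound, let $x_1$ be the largest weight, and note that $w_i\le x_i|x|$. If $x_1\le|x|/3$, then
\[
E(f)\ge\theta\sum_{i<j}x_ix_j(f_i+f_j)^2=\theta\sum_ix_i(|x|-2x_i)f_i^2+\theta\Big(\sum_ix_if_i\Big)^2\ge\frac\theta3\|f\|^2 .
\]
Otherwise $p_{1j}\ge\theta w_j/3$ for all $j\ne1$. The vector $h=f-f_1\varphi^1$ has $h_1=0$ and $h_j=f_1+f_j$ for $j\ne1$, so $\|h\|^2\le3E(f)/\theta$. Since $\sqrt E$ is a seminorm and $E(h)\le2\|h\|^2$,
\[
\sqrt{2\sigma}\,\|f_1\varphi^1\|\le\sqrt{E(f_1\varphi^1)}\le\sqrt{E(f)}+\sqrt{E(h)}\le(1+\sqrt6)\sqrt{E(f)/\theta}.
\]
Thus $\|f\|\le\big((1+\sqrt6)/\sqrt2+\sqrt3\big)\sqrt{E(f)/(\theta\sigma)}$, and the square of the constant is less than $18$.
\end{proof}

\subsection{Sufficiency: Arbitrary Kernels}

The remaining lower bounds share the following notation. Fix a solution $x$ and a vector $f$ with $\|f\|=1$. Put
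\[
h_i=|f_i|,\qquad\mu=x\cdot f_+,\qquad\nu=x\cdot(-f)_+,\qquad S=\mu\T A\mu+\nu\T A\nu,\qquad X=2\mu\T A\nu .
\]
So $S$ collects the pairs on which $f$ has equal signs, and $X$ those on which it has opposite signs.

\begin{lemma}\label{lem:signs}
If $X\le LS+\xi$ with $L\ge1$, then $E(f)\ge2(1-\xi)/(L+1)$.
\end{lemma}

\begin{proof}
We have $E(f)=1+S-X$ and $S+X=\langle h,Qh\rangle\le1$. It remains to note that
\[
(L+1)(X-S)=(L-1)(X+S)+2(X-LS)\le L-1+2\xi .\qedhere
\]
\end{proof}

In the setting of Theorem~\ref{thm:any}, geometry enters through one familiar fact:
\begin{equation}\label{eq:crowd}
\text{for each $i$, any $N+1$ other vertices include $j\ne l$ with }a_{jl}\ge\min\{a_{ij},a_{il}\}.
\end{equation}
To see it, translate $y_i$ to the origin. If one of the other points is also at the origin, the claim is clear. Otherwise some two of the unit vectors $y_j/d_{ij}$ are within distance $1$, say those of $j$ and $l$ with $d_{ij}\le d_{il}$. Passing through the point $(d_{ij}/d_{il})y_l$ gives $d_{jl}\le d_{ij}+(d_{il}-d_{ij})=d_{il}$, and $g$ is non-increasing.

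For $\tau>0$, let $B_\tau$ be the $0/1$ matrix with unit diagonal whose entry at $i\ne j$ is $1$ exactly when $a_{ij}\ge\tau$.

\begin{lemma}\label{lem:layer}
If $u,v\ge0$ have disjoint supports, then $2u\T B_\tau v\le N(u\T B_\tau u+v\T B_\tau v)$.
\end{lemma}

\begin{proof}
Write $B=B_\tau=(b_{ij})$. Fix $i$ with $u_i>0$, and let $J=\{j:v_j>0,\ b_{ij}=1\}$. By~\eqref{eq:crowd}, the graph that $B$ induces on $J$ has no $N+1$ pairwise non-adjacent vertices. The weighted Caro--Wei argument now gives
\[
\sum_{j\in J}\frac{v_j}{(Bv)_j}\le N .
\]
Indeed, give each $j\in J$ an independent exponential clock of rate $v_j$. The vertices that ring before all their neighbours in $J$ are pairwise non-adjacent, and $j$ is among them with probability at least $v_j/(Bv)_j$. The same bound holds with $u$ and $v$ exchanged. To finish, multiply the inequality
\[
2\le\frac{(Bu)_i}{(Bv)_j}+\frac{(Bv)_j}{(Bu)_i}
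\]
by $u_iv_jb_{ij}$ and sum over the pairs with $u_iv_j>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(a) and (b)]
(a) There are no independent sets, so a solution exists by Lemma~\ref{lem:exist}. Since $A=\int_0^{g(0)}B_\tau\,d\tau$, Lemma~\ref{lem:layer} gives $X\le NS$. Now apply Lemma~\ref{lem:signs} and Theorem~\ref{thm:gap}.

(b) Call $j$ \emph{heavy at level $\tau$} if $\tau x_j^2>1$. We split the integral $X=\int_0^\infty2\mu\T B_\tau\nu\,d\tau$ according to whether a pair contains a heavy vertex.

For the pairs with no heavy vertex, apply Lemma~\ref{lem:layer} at each level to $\mu$ and $\nu$ with their heavy entries set to zero. The off-diagonal terms on the right integrate to at most $NS$. The diagonal term of $i$ is present only for $\tau\le x_i^{-2}$, so it integrates to $Nh_i^2$. These pairs therefore contribute at most $NS+N\sum_ih_i^2\le NS+\lambda$.

A pair with $x_i\le x_j$ is present and contains a heavy vertex exactly when $x_j^{-2}<\tau\le a_{ij}$. So the remaining contribution is at most $2\sum_{i,j}q_{ij}h_ih_j$, where
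\[
q_{ij}=(p_{ij}-x_i/x_j)_+ .
\]
The key point is that
\begin{equation}\label{eq:out}
o_i:=\sum_jq_{ij}\le N\qquad\text{for every }i.
\end{equation}
Indeed, $q_{ij}$ is the length of the possibly empty interval $(x_i/x_j,\,p_{ij}]\subseteq(0,1]$. Suppose that some $z$ lies in $N+1$ of these intervals. By~\eqref{eq:crowd}, two of the corresponding vertices can be named $j,l$ so that $a_{jl}\ge a_{il}$. Then
\[
p_{jl}\ge x_jx_la_{il}=\frac{x_j}{x_i}\,p_{il}>\frac1z\cdot z=1,
\]
although the solution is proper. So each point of $(0,1]$ is covered at most $N$ times, and~\eqref{eq:out} follows.

Since $q_{ij}>0$ forces $x_i<x_j$, we have $q_{ij}+q_{ji}\le p_{ij}$, and hence $\sum_jq_{ji}\le w_i-o_i$. Let $c=\sqrt{(1-\lambda)/\lambda}\ge1$. Using $2h_ih_j\le ch_i^2+h_j^2/c$ and $o_i\le\lambda w_i$, we obtain
\[
2\sum_{i,j}q_{ij}h_ih_j\le\sum_ih_i^2\Big(c\,o_i+\frac{w_i-o_i}c\Big)\le c\lambda+\frac{1-\lambda}c=2\sqrt{\lambda(1-\lambda)} .
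\]
Lemma~\ref{lem:signs} applies with $L=N$ and $\xi=\lambda+2\sqrt{\lambda(1-\lambda)}$, and $\xi<1$ for $\lambda<1/5$.
\end{proof}

\subsection{Sufficiency: The Default Kernel}

Given an integer $m\ge1$ and a vector $u\ge0$, let $u'$ be obtained from $u$ by setting its $m$ largest entries to zero. Let $\tilde u$ be obtained by lowering them instead to the value of the $(m+1)$st largest entry. Both vectors are zero if $n\le m$. The largest entry of $\tilde u$ is at most $|\tilde u|/(m+1)$, so
\begin{equation}\label{eq:cap}
u'\le\tilde u\le u\qquad\text{and}\qquad\sum_i\tilde u_i^2\le\frac{|\tilde u|^2}{m+1}.
\end{equation}
The next lemma allows us to ignore the largest entries of $\mu$ and $\nu$.

\begin{lemma}\label{lem:top}
Let $0<\lambda<1$, and suppose that $p_{ij}\le\lambda w_i/m$ for all $i,j$. If $2(\mu')\T A\nu'\le LS$ with $L\ge1$, then $E(f)\ge(1-\lambda)^2/(L+1)$.
\end{lemma}

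\begin{proof}
Let $H$ be the set of vertices at which $\mu\ne\mu'$ or $\nu\ne\nu'$. It contains at most $m$ vertices of each sign. Put $q_{ij}=p_{ij}$ if $f_if_j<0$ and $\{i,j\}$ meets $H$, and $q_{ij}=0$ otherwise. Then
\[
X=2(\mu')\T A\nu'+\sum_{i,j}q_{ij}h_ih_j\qquad\text{and}\qquad\sum_{j\in H}q_{ij}\le\lambda w_i\quad\text{for all }i.
\]
Let $\psi=1$ on $H$ and $\psi=\sqrt\lambda$ elsewhere, and let $\xi=\lambda+(1-\lambda)\sqrt\lambda\ge\sqrt\lambda$. The sum $\sum_jq_{ij}\psi_j$ is at most $\lambda w_i$ for $i\notin H$, and at most $\xi w_i$ for $i\in H$. In both cases it is at most $\xi w_i\psi_i$. As in Schur's test, the symmetry of $q$ and the inequality $2h_ih_j\le h_i^2\psi_j/\psi_i+h_j^2\psi_i/\psi_j$ give $\sum_{i,j}q_{ij}h_ih_j\le\xi$. Finally, $1-\xi=(1-\lambda)(1-\sqrt\lambda)\ge(1-\lambda)^2/2$, and Lemma~\ref{lem:signs} applies.
\end{proof}

From now on, scale the points so that $d_{\max}=1$. Put
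\[
M_{ij}=1-d_{ij}^2\in[0,1],\qquad F_\ell(u,v)=\sum_{i,j}u_iv_jM_{ij}^\ell ,
\]
where the sum includes the diagonal. Note that $M_{ij}/2\le1-d_{ij}\le M_{ij}$.

\begin{lemma}\label{lem:energy}
Let $u\ge0$. Then $F_\alpha(u,u)\ge(k+1)^{-\beta}|u|^2$. If $A$ is a default matrix and $m=k+1$, then $u\T Au\ge|u'|^2/K$.
\end{lemma}

\begin{proof}
We adapt the trace argument behind Welch's bound~\cite{Welch}. Expanding $d_{ij}^2$ shows that
\begin{equation}\label{eq:negtype}
z\T Mz=2\Big\|\sum_iz_iy_i\Big\|_2^2\qquad\text{whenever }\sum_iz_i=0 .
\end{equation}
Let $v$ be a probability vector. By~\eqref{eq:negtype}, the quadratic form of the matrix $(\sqrt{v_iv_j}\,M_{ij})$ vanishes on a subspace of codimension at most $k+1$. So this matrix has at most $k+1$ positive eigenvalues. Its trace is $1$, so the squares of its eigenvalues sum to at least $1/(k+1)$. In other words, $F_2(v,v)\ge1/(k+1)$. Since $M_{ij}^\alpha\ge(M_{ij}^2)^\beta$ and $\beta\ge1$, Jensen's inequality gives the first claim.

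For the second claim we may assume that $u'\ne0$. Take $v=\tilde u/|\tilde u|$. By Jensen's inequality and~\eqref{eq:cap},
\[
v\T Av\ge2^{-\alpha}\Big(\sum_{i\ne j}v_iv_jM_{ij}^2\Big)^\beta\ge2^{-\alpha}\Big(\frac1{k+1}-\frac1{k+2}\Big)^\beta\ge\frac1K .
\]
Hence $u\T Au\ge\tilde u\T A\tilde u\ge|\tilde u|^2/K\ge|u'|^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:default}(a), (b) and (c)]
Take $m=k+1$. Since $a_{ij}\le1$, Lemma~\ref{lem:energy} gives
\[
2(\mu')\T A\nu'\le|\mu'|^2+|\nu'|^2\le KS .
\]
Part (a) follows from Lemma~\ref{lem:top} with $L=K$ and $\lambda=(k+1)/\wmin$. With Section~\ref{sec:illustration}, this also proves (c).

For (b), let $J$ be independent. Lemma~\ref{lem:energy}, applied to its indicator, shows that $J$ has at most $k+1$ elements. Thus $w(J)\le(k+1)\wmax<cW\le w(\partial J)$, and a solution $x$ exists by Lemma~\ref{lem:exist}. From $a_{ij}\le1$ we get $x_j\ge w_j/|x|$ for all $j$. Hence $(Ax)_i\ge cW/|x|$, and so
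\[
\frac{w_i}{|x|}\le x_i\le\frac{w_i|x|}{cW}.
\]
In particular, the $k+1$ largest weights sum to at most $|x|/2$. Lemma~\ref{lem:energy} now gives $W=x\T Ax\ge|x|^2/(4K)$, which proves the stated bounds on $x_i$. They imply
\[
p_{ij}\le x_ix_j\le\frac{4Kw_iw_j}{c^2W}\le\frac{w_i}{2(k+1)} .
\]
So Lemma~\ref{lem:top} applies with $L=K$ and $\lambda=1/2$. Uniqueness follows from Theorem~\ref{thm:gap}.
\end{proof}

\subsection{Sufficiency: The Exact Exponent}

The matrix $(M_{ij}^\alpha)$ need not be positive semi-definite. Still, it satisfies a weakened Cauchy--Schwarz inequality on non-negative vectors.

\begin{lemma}\label{lem:cs}
For all $u,v\ge0$, we have $F_\alpha(u,v)\le9^\alpha(k+1)^\kappa\sqrt{F_\alpha(u,u)F_\alpha(v,v)}$.
\end{lemma}

\begin{proof}
We may assume that $u$ and $v$ are probability vectors. Let $b_1\ge b_2$ be the two numbers $F_\alpha(u,u)$ and $F_\alpha(v,v)$. By Lemma~\ref{lem:energy}, both lie in $[(k+1)^{-\beta},1]$. Applying~\eqref{eq:negtype} to $u-v$ gives
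\begin{equation}\label{eq:first}
F_1(u,v)\le\max\{F_1(u,u),F_1(v,v)\}.
\end{equation}

Suppose first that $\alpha\le1$. Jensen's inequality, \eqref{eq:first} and $M_{ij}\le M_{ij}^\alpha$ give $F_\alpha(u,v)\le F_1(u,v)^\alpha\le b_1^\alpha$. Therefore
\[
\frac{F_\alpha(u,v)}{\sqrt{b_1b_2}}\le b_1^{\alpha-1/2}b_2^{-1/2}\le(k+1)^{\max\{1-\alpha,\,1/2\}} .
\]

For $\alpha>1$ we have $\kappa=\beta/2$, so it suffices to prove that $F_\alpha(u,v)\le9^\alpha\sqrt{b_1}$. Put $b=b_1^{1/\alpha}$. If $\alpha\le2$, then~\eqref{eq:first} and Jensen's inequality give $F_\alpha(u,v)\le F_1(u,v)\le b\le\sqrt{b_1}$.

Let $\alpha>2$, and choose an even integer $\ell\in[\alpha/2,\alpha]$. Write $\|\cdot\|_u$, $\|\cdot\|_{u\times v}$ and so on for the $L^\ell$ norms under the indicated probability measures. Then $\|M\|_{u\times u}\le b$ and $\|M\|_{v\times v}\le b$. By Jung's theorem~\cite{Jung}, a Euclidean set of diameter $1$ lies in a ball of radius $1/\sqrt2$. Take the centre of such a ball as the origin. Then
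\[
M_{ij}=\Gamma_{ij}+\zeta_i+\zeta_j,\qquad\text{where}\quad\Gamma_{ij}=2\,y_i\T y_j,\quad\zeta_i=\tfrac12-\|y_i\|_2^2\ge0 .
\]
By duality, there is $\rho^0\ge0$ of norm $1$ in $L^{\ell/(\ell-1)}(u)$ with $\sum_iu_i\rho^0_i\zeta_i=\|\zeta\|_u$. The vector $\rho=1+\rho^0$ has norm at most $2$ in that space. Since $\Gamma$ is positive semi-definite, H\"older's inequality gives
\[
2\|\zeta\|_u\le2\Big(\sum_iu_i\rho_i\Big)\Big(\sum_iu_i\rho_i\zeta_i\Big)\le\sum_{i,j}u_iu_j\rho_i\rho_jM_{ij}\le4b .
\]
Thus $\|\zeta\|_u\le2b$, and the triangle inequality gives $\|\Gamma\|_{u\times u}\le5b$. The same bounds hold for $v$. The matrix $(\Gamma_{ij}^\ell)$ is positive semi-definite by the Schur product theorem, and $\ell$ is even. So the Cauchy--Schwarz inequality gives $\|\Gamma\|_{u\times v}\le5b$. Hence $\|M\|_{u\times v}\le9b$, and
\[
F_\alpha(u,v)\le F_\ell(u,v)\le9^\ell b_1^{\ell/\alpha}\le9^\alpha\sqrt{b_1}.\qedhere
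\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:default}(d)]
Take $m=\lceil2(k+1)^\beta\rceil$, so that $\wmin\ge2m$. By~\eqref{eq:cap} and Lemma~\ref{lem:energy}, the diagonal accounts for at most half of $F_\alpha(\tilde\mu,\tilde\mu)$. Therefore $F_\alpha(\tilde\mu,\tilde\mu)\le2^{\alpha+1}\mu\T A\mu$, and likewise for $\nu$. In the present setting $a_{ij}\le M_{ij}^\alpha$, so Lemma~\ref{lem:cs} gives
\[
2(\mu')\T A\nu'\le2F_\alpha(\tilde\mu,\tilde\nu)\le9^\alpha(k+1)^\kappa\big(F_\alpha(\tilde\mu,\tilde\mu)+F_\alpha(\tilde\nu,\tilde\nu)\big)\le LS,
\]
where $L=2\cdot18^\alpha(k+1)^\kappa$. Lemma~\ref{lem:top} with $\lambda=1/2$ yields $\gamma\ge1/(4(L+1))$.
\end{proof}

\subsection{Number of Rounds}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Since $W/\wmin\le n^2$, Theorem~\ref{thm:gap}(a) gives
\[
\max_ie_i(t^{j+s})\le n\exp(-\eps\gamma s/4)\max_ie_i(t^j)\qquad(j,s\ge0).
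\]
Also $|\hat w_i(t)-w_i|\le3n\max_le_l(t)$ once this maximum is at most $1$. In view of our bounds on $\gamma$, it remains to bound the error of $t^0$ or $t^1$ by a fixed polynomial in $n$ (in $n$ and $K$ in the last two cases).

In the first case, $x_i^2\le w_i\le n$, and then $x_i\ge w_i/|x|\ge n^{-3/2}$. In the third case, Theorem~\ref{thm:default}(b) gives $1/(2n\sqrt K)\le x_i\le\sqrt n$.

In the second case, Lemma~\ref{lem:energy} gives $|x'|^2\le KW$. So all but $k+1$ of the weights are at most $B=n\sqrt K$. Let $a_i=\sum_ja_{ij}\le n$. As the solution is proper, $k+2\le w_i\le k+1+x_iBa_i$. It follows that
\[
x_i\ge\frac1{Ba_i}\ge\frac1{Bn}\qquad\text{for all }i,
\]
and in turn $w_i\ge x_ia_i/(Bn)$. Since $t^1_i=1-\eps+\eps w_i/a_i$, we conclude that $\eps/(Bn)\le t_i^1/x_i\le Bn$.
\end{proof}

\end{document}
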